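\documentclass[a4paper,11pt]{amsart}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\IH}{\mathcal{I}_H}
\newcommand{\Aeps}{\mathfrak{A}_\eps}
\newcommand{\Spg}{\mathbf{S}^{\mathrm{pg}}_\omega}
\newcommand{\uPG}{u_H^{\mathrm{pg}}}
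\newcommand{\uNN}{u_H^{\mathrm{nn}}}
\newcommand{\Plin}{\Psi^{\mathrm{lin}}}
\newcommand{\Psh}{\Psi^{\mathrm{sh}}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}
\title[Networks of nearly optimal size in numerical homogenization]{Neural networks of nearly optimal size for coarse-scale surrogates in numerical homogenization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Localized Orthogonal Decomposition compresses an elliptic operator whose coefficient is piecewise constant on a scale $\eps$ to a surrogate on a coarse scale $H$. Kr\"opfl, Maier, and Peterseim proved that one ReLU network can supply all local contributions to this surrogate with an overall error of order $H$. Their bound on the size of the network, and its later improvement, grow algebraically as the mesh size $h<\eps$ of the local problems decreases. We determine the minimal size up to powers of $|\log H|$. For any fixed contrast, $(H/\eps)^d|\log H|^{\mathcal O(1)}$ non-zero parameters suffice, uniformly in $\eps$ and $h$ and even for exactly solved local problems. Conversely, if $H/\eps$ exceeds a multiple of $|\log H|$, then order $(H/\eps)^d|\log H|$ parameters are necessary, whatever the depth and the weights. A second network of almost the same size has depth $\mathcal O(|\log H|)$, independently of both fine scales.
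\end{abstract}
\maketitle

\section{Introduction}

Numerical homogenization replaces an elliptic operator with a rough coefficient by a sparse matrix on a coarse mesh of size $H$. In the Localized Orthogonal Decomposition (LOD) \cite{MalP14,HenP13,MalP20}, this matrix is assembled from small local matrices. Each of them requires corrector problems to be solved on a mesh of size $h$ below the scale $\eps$ of the coefficient. Since this work recurs for every new coefficient, it was proposed in \cite{KroMP22} to let one neural network map local coefficients to local matrices. We ask how large this network has to be.

Kr\"opfl, Maier, and Peterseim \cite{KroMP23} gave the first upper bound. Using the matrix inversion networks of \cite{KutPRS22}, they showed that the $\mathcal O(H)$ accuracy of the LOD in dimension $d$ is retained by a ReLU network whose depth $L$ and number $M$ of non-zero parameters satisfy
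\begin{equation}\label{eq:old}
L\lesssim|\log h|^2,\qquad M\lesssim h^{-2}|\log h|^4\,(|\log H|\,H/h)^{3d}.
\end{equation}
The cubic cost of inversion was lowered in \cite{RomB25} by Strassen's algorithm. The best size bound for the LOD that we know of is due to D\"orich, Maier, and Ullmer \cite[Sec.~3.2]{DorMU26}, who emulate an iteration of conjugate gradient type and state
\begin{equation}\label{eq:recent}
L\lesssim h^{-1}|\log h|^2,\qquad M\lesssim h^{-1}|\log h|\,(|\log H|^2H/h)^{d}.
\end{equation}
They suggest that preconditioning might remove the factor $h^{-1}$. Even then, the size would follow the number of fine-scale unknowns. For discontinuous coefficients this is much larger than the number of inputs, because the fine scale proposed in \cite[Sec.~5]{KroMP23} is $h\approx H^{1/s}\eps$ with a regularity exponent $s$ that may be small. Iterative solvers have also been unrolled for other coefficient-dependent maps, see, e.g., \cite{KhoLY17,MarS24}. The multigrid networks of \cite{HeiGE23} are close in spirit, but there shared convolution weights are counted only once, which is a different measure of size.

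In this paper we remove $h$ from the bounds and show that the remaining dependence on $\eps$ is sharp. If $H/\eps$ exceeds a multiple of $|\log H|$, the smallest network that retains the accuracy of the LOD has size
\begin{equation}\label{eq:new}
|\log H|\,(H/\eps)^d\;\lesssim\;M_{\min}\;\lesssim\;|\log H|^{C(d)}\,(H/\eps)^d.
\end{equation}
A second construction achieves
\begin{equation}\label{eq:new2}
L\lesssim|\log H|,\qquad M\lesssim|\log H|^{d+1}\big(|\log H|^{2d+2}+\log^*(H/\eps)\big)(H/\eps)^d,
\end{equation}
where $\log^*$ is the iterated logarithm. This improves depth and size in \eqref{eq:old} and \eqref{eq:recent} simultaneously. The upper bounds need no condition on $H/\eps$. They cover exact correctors as well as patches at the boundary.

Section~\ref{sec:setting} fixes the setting. In Section~\ref{sec:local}, we reduce the corrector problems to polylogarithmically many unknowns per coefficient value and construct the two networks. Section~\ref{sec:global} treats the error of the assembled surrogate, and Section~\ref{sec:lower} contains the lower bounds. Detailed proofs are collected in the Appendix.

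\subsection*{Notation}
The constants $C,c>0$ and those hidden in $\lesssim$, $\approx$, and $\mathcal O$ depend only on $d$ and the coefficient bounds $\alpha,\beta$, and in statements on global solutions also on the domain. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm (and the induced operator norm), $\|\cdot\|_S$ for the norm of $L^2(S)$, and $\|v\|_{1,H}:=\|\nabla v\|+H^{-1}\|v\|$. The Euclidean norm is $|\cdot|$ and the spectral norm is $\|\cdot\|_2$. Finally, $\log^*x$ is the number of applications of $\log_2$ that take $x$ to a value at most $1$.

\section{Coarse-Scale Surrogates and Neural Networks}\label{sec:setting}

\subsection{Setting}
We adopt the setting of \cite{KroMP23}. Let $d\le3$ and let $D\subset\R^d$ be a convex domain with a uniform Cartesian mesh $\T_H$, so that $D$ is an open box. Let $\T_\eps$ and $\T_h$ be uniform refinements, where $H/\eps\ge2$ and $r:=\eps/h\ge2$ are integers. The class $\Aeps$ consists of all functions $A\colon D\to[\alpha,\beta]\subset(0,\infty)$ that are constant on each cell of $\T_\eps$. For $f\in L^2(D)$, let $u\in H^1_0(D)$ solve
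\[
a(u,v):=(A\nabla u,\nabla v)=(f,v)\quad\text{for all }v\in H^1_0(D).
\]
The conforming $Q^1$ spaces are $V_H\subset V_\eps\subset V_h\subset H^1_0(D)$, and $u_h\in V_h$ is the Galerkin approximation of $u$. We also admit $h=0$, with $V_0:=H^1_0(D)$ and $u_0=u$.

The quasi-interpolation $\IH\colon H^1_0(D)\to V_H$ takes the elementwise $L^2$ projection onto $Q^1$ and averages it at the inner nodes. Thus $(\IH v)(z)=(\theta_z,v)$ at an inner node $z$, where $\theta_z$ is piecewise $Q^1$, supported on the elements at $z$, and bounded by $CH^{-d}$. Moreover,
\begin{equation}\label{eq:IH}
H^{-1}\|v-\IH v\|+\|\nabla\IH v\|\lesssim\|\nabla v\|.
\end{equation}

\subsection{The local LOD matrices}
Let $\ell\in\N$ and $K\in\T_H$. Continue the meshes to $\R^d$, let $\widehat\omega$ be the open cube formed by the $(2\ell+1)^d$ coarse elements centered at $K$, and set $\omega:=\widehat\omega\cap D$. The closed cube contains $m_\ell:=((2\ell+1)H/\eps)^d$ cells of size $\eps$ and $N_\ell:=(2\ell+2)^d$ coarse nodes. Put
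\[
V_h(\omega):=V_h\cap H^1_0(\omega),\qquad\W_h:=V_h(\omega)\cap\ker\IH.
\]
For $v\in Q^1(K)$ we write $G:=1_K\nabla v$. The corrector $q_h=\Q_K^\ell v\in\W_h$ solves
\begin{equation}\label{eq:cor}
(A(G-\nabla q_h),\nabla w)=0\quad\text{for all }w\in\W_h.
\end{equation}
The local Petrov--Galerkin matrix $\Spg\in\R^{N_\ell\times2^d}$ is given by
\begin{equation}\label{eq:S}
\mathbf w^T\Spg\mathbf v=(A(G-\nabla q_h),\nabla w),
\end{equation}
where $w$ is a continuous coarse $Q^1$ function on $\widehat\omega$ and $\mathbf v,\mathbf w$ are the vectors of nodal values. We work with this variational definition throughout.

Assembling the local matrices over the inner nodes of $D$ gives the matrix of the form $a((1-\Q^\ell)v,w)$ on $V_H$, where $\Q^\ell:=\sum_K\Q^\ell_K$. The PG-LOD solution $\uPG\in V_H$ solves $a((1-\Q^\ell)\uPG,w)=(f,w)$ for all $w\in V_H$. Let $\Q$ be the $a$-orthogonal projection onto $V_h\cap\ker\IH$. For all $h\ge0$ and all $\ell$ above a constant, it is known \cite{HenP13,ElfGH15,MalP20} that
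\begin{equation}\label{eq:known}
\|\nabla(\Q-\Q^\ell)v\|\lesssim e^{-c\ell}\|\nabla v\|\quad(v\in V_H),\qquad\|u_h-\uPG\|\lesssim(H+e^{-c\ell})\|f\|.
\end{equation}
The condition $\ell\approx|\log H|$ always includes a sufficiently large lower constant.

\subsection{Networks for the local matrices}
A network $\Psi$ of depth $L(\Psi)$ is a composition of $L(\Psi)$ affine maps, with $\rho(x)=\max\{x,0\}$ applied componentwise between consecutive ones. Its size $M(\Psi)$ is the number of non-zero weights and biases. As in \cite{KroMP23}, there are no skip connections and no shared weights. Passing a number through a layer costs $\mathcal O(1)$ parameters, since $x=\rho(x)-\rho(-x)$. When networks are composed, or networks of equal depth are run in parallel, their sizes add up to a fixed factor \cite{PetV18}. Multiplication on $[-B,B]^2$, $B\ge1$, can be approximated within $\delta<1/2$ with depth and size $\mathcal O(\log(B/\delta))$, see \cite[Prop.~3]{Yar17} and \cite[Prop.~3.7]{KutPRS22}.

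The input for the element $K$ is the vector $\mathbf A_K\in\R^{m_\ell}$ of the values of $A$ on $\widehat\omega$, with zeros outside $D$. To treat the boundary, we append the vector $\mathbf d_K\in\{0,\dots,\ell+1\}^{2d}$ of the distances from $K$ to the faces of $D$, in units of $H$ and capped at $\ell+1$. The patch is called \emph{inner} if all these entries equal $\ell+1$. For inner patches, the case proved in \cite{KroMP23}, the extra input can be absorbed into the first bias. We let $\mathbf\Theta_K\in\R^{N_\ell\times2^d}$ be the output $\Psi(\mathbf A_K,\mathbf d_K)$ arranged as a matrix. Assembling the $\mathbf\Theta_K$ in place of the $\Spg$ defines the network solution $\uNN\in V_H$.

\section{Approximation of Local LOD Matrices at Linear Cost}\label{sec:local}

\subsection{Reduction of the corrector problems}
We prepare the construction with three lemmas, proved in Sections~\ref{app:fine}--\ref{app:contr}. The first shows that only the ratio $h/\eps$ matters for the accuracy of the correctors.

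\begin{lemma}[Fine-scale error]\label{lem:fine}
There is $s\in(0,1/2)$, depending only on $d,\alpha,\beta$, such that $\|\nabla(q_0-q_h)\|\lesssim(h/\eps)^s\|G\|$ for all $A\in\Aeps$.
\end{lemma}

For $h>0$, let $\widehat V$ be the space of continuous piecewise affine functions on the partition of $[0,1]$ into $r$ equal intervals. For a subspace $X\subset\widehat V$, let $X(\omega)$ consist of the functions in $V_h(\omega)$ that belong, after rescaling, to $X^{\otimes d}$ on each cell of $\T_\eps$. Let $q_X$ be the solution of \eqref{eq:cor} with $\W_h$ replaced by $\W_X:=\W_h\cap X(\omega)$.

\begin{lemma}[Coefficient-independent reduced space]\label{lem:red}
For $h>0$ and $k\in\N$ there is a space $X$ of dimension $p\lesssim k\log r$, depending only on $r$ and $k$, such that $\|\nabla(q_h-q_X)\|\lesssim r^22^{-k}\|G\|$ for all $A\in\Aeps$.
\end{lemma}

\begin{lemma}[Uniform contraction]\label{lem:contr}
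For this space $X$ there is a self-adjoint operator $\Gamma$ on $L^2(\omega)^d$, independent of $A$, with range in $\nabla\W_X$ and $\|\Gamma\|\lesssim1$, such that
\[
\|A^{1/2}(1-\tau\Gamma A)e\|\le\gamma\,\|A^{1/2}e\|\quad\text{for all }e\in\nabla\W_X,\ A\in\Aeps.
\]
The constants $\tau>0$ and $\gamma<1$ depend only on $d,\alpha,\beta$.
\end{lemma}

\subsection{The approximation theorem}

\begin{theorem}[Approximation of local PG-LOD matrices]\label{thm:local}
Let $\eta\in(0,1/4)$, $\Lambda:=\log(1/\eta)$, $\ell\in\N$, and $h\ge0$. There are networks $\Plin$ and $\Psh$, each of which satisfies
\begin{equation}\label{eq:goal}
\|\Spg-\mathbf\Theta_K\|_2\le\eta\,H^{d-2}\quad\text{for all }A\in\Aeps
\end{equation}
and all $K\in\T_H$. With an exponent $\sigma$ that depends only on $d$,
\begin{itemize}
\item[(i)] $M(\Plin)\lesssim(\ell\Lambda)^\sigma(H/\eps)^d$ and $L(\Plin)\lesssim\Lambda^\sigma\log^2(H/\eps)$,
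\item[(ii)] $M(\Psh)\lesssim m_\ell\,\Lambda\,\big(\Lambda^{2d+2}+\log^*(H/\eps)\big)$ and $L(\Psh)\lesssim\Lambda$.
\end{itemize}
\end{theorem}

\begin{proof}
The three lemmas allow us to replace $G-\nabla q_h$ in \eqref{eq:S} by $(1-\tau\Gamma A)^kG$ with $k\approx\Lambda$. The network $\Psh$ performs these $k$ steps, each in bounded depth. The network $\Plin$ evaluates the same polynomial by eliminating the levels of the multilevel operator $\Gamma$ from fine to coarse, so that its width decreases geometrically. Section~\ref{app:local} gives the full proof.
\end{proof}

\begin{remark}
The factor $H^{d-2}$ is the natural scaling of $\Spg$. For $H\le1$ and $d\ge2$, \eqref{eq:goal} implies the absolute tolerance $\eta$ used in \cite{KroMP23}. For $d=1$, one replaces $\eta$ by $\eta H$.
\end{remark}

\section{Error Analysis of the Assembled Surrogate}\label{sec:global}

A tolerance that is polynomial in $H$ suffices for the global problem.

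\begin{theorem}[Error of the surrogate]\label{thm:global}
Let $H<1/4$, $\ell\approx|\log H|$, $h\ge0$, and fix $\kappa\ge1$. There is a network of size $M\lesssim|\log H|^{2\sigma}(H/\eps)^d$, and there is one obeying \eqref{eq:new2}, such that for each of them $\uNN$ is well defined and
\[
\|\uPG-\uNN\|_{H^1(D)}\le H^\kappa\|f\|\quad\text{for all }A\in\Aeps,\ f\in L^2(D).
\]
The constants in the complexity bounds also depend on $\kappa$. The networks for $h=0$ satisfy $\|u-\uNN\|\lesssim H\|f\|$.
\end{theorem}

\begin{proof}
The PG-LOD form is coercive, and the network perturbs it by a small bounded form. See Section~\ref{app:global}.
\end{proof}

The estimate for $u-\uNN$ does not require the hypothesis $\|u\|_{H^{1+s}(D)}=\mathcal O(\eps^{-s})$ of the corresponding result in \cite[Sec.~5]{KroMP23}, and no exponent in our bounds depends on the contrast.

\section{How Small Can the Network Be? - Lower Bounds}\label{sec:lower}

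Counting affine pieces along a line shows that a ReLU network needs size $\gtrsim\log(1/\eta)$ to approximate a strongly convex function within $\eta$, cf.~\cite{LiaS17,Yar17}. We show that in numerical homogenization this cost is multiplied by the number of coefficient values in a coarse element. This remains true if only the global solution has to be accurate, and if the outputs of the network may be processed in any way.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\alpha<\beta$. There is a constant $C_0$ such that, for all $h\ge0$, the bounds
\[
M(\Psi)\gtrsim(H/\eps)^d\log(1/\eta),\qquad L(\Psi)\,\log\big(2+M(\Psi)(\eps/H)^d\big)\gtrsim\log(1/\eta)
\]
hold for every network $\Psi$ with $2^dN_\ell$ outputs in each of the following cases.
\begin{itemize}
\item[(i)] $H/\eps\ge C_0$, $\eta\le(C_0\ell)^{-5}$, and \eqref{eq:goal} holds for one inner patch.
\item[(ii)] $H/\eps\ge C_0\ell$, $\eta\le1/C_0$, $f=1$, and $\|u_h-\widetilde u\|\le\eta$ for all $A\in\Aeps$, where $\widetilde u\in L^2(D)$ depends on $A$ only through $(\mathbf\Theta_K)_{K\in\T_H}$.
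\end{itemize}
\end{theorem}

\begin{proof}
We find a linear functional of $\Spg$, or of $u_h$, whose Hessian with respect to $A$ is definite on a subspace of large dimension. Every region on which the network is affine must then have small volume. The details are in Section~\ref{app:lower}.
\end{proof}

\begin{corollary}
Let $\alpha<\beta$, $\ell\approx|\log H|$, $H/\eps\ge C_0\ell$, $h\ge0$, and let $H$ be sufficiently small. Among the networks with $\|\uPG-\uNN\|\le H\|f\|$ for all $A\in\Aeps$ and $f\in L^2(D)$, the minimal size satisfies \eqref{eq:new}. Every such network of size $|\log H|^{\mathcal O(1)}(H/\eps)^d$ has depth $\gtrsim|\log H|/\log|\log H|$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:global}. By \eqref{eq:known}, Theorem~\ref{thm:lower}(ii) applies with $\widetilde u=\uNN$ and $\eta\approx H$.
\end{proof}

\section{Conclusion and Outlook}

Up to powers of $|\log H|$, a network for the LOD surrogate needs as many parameters as there are coefficient values in a coarse element. The mesh on which the correctors are defined plays no role. We have not determined the optimal power of $|\log H|$, nor tracked how the constants depend on the contrast. Like the earlier results, our upper bounds are existence statements. They do not restrict the magnitude of the weights, and they do not show that training finds such networks.

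\appendix

\section{Proofs in Section~\ref{sec:local}}

\subsection{Treatment of the constraint}
We use the bubble functions customary in the LOD. Let $h>0$. For each coarse node $z$ of the closure of $\widehat\omega$, fix an element $T_z$ of $\widehat\omega$ with vertex $z$. If $z\in D$, this element belongs to $\omega$. There is a fine $Q^1$ function $b_z\in H^1_0(T_z)$ with $\|\nabla b_z\|\lesssim H^{d/2-1}$ whose $L^2$ projection onto $Q^1(T_z)$ equals $2^d$ at $z$ and $0$ at the other vertices. It can be taken as a tensor product of nodal interpolants of cubic polynomials. Indeed, on $[0,1]$ with $H/h\ge4$ intervals, the interpolants of $x(1-x)$ and $x(1-x)(2x-1)$ have a diagonal moment matrix against $1$ and $2x-1$, by symmetry. Its diagonal entries are positive and have positive limits as $H/h\to\infty$.

Thus $(\theta_y,b_z)=\delta_{yz}$ for inner nodes $y,z$. The operator
\[
\cP v:=v-\sum_{z\in\overline\omega\cap D}(\theta_z,v)\,b_z
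\]
maps $V_h(\omega)$ into $\W_h$, is the identity on $\W_0\supset\W_h$, and satisfies $\|\nabla\cP v\|\lesssim\|v\|_{1,H}$ on $H^1_0(\omega)$. C\'ea's lemma therefore gives
\begin{equation}\label{eq:cea}
\|\nabla(q_0-q_h)\|\lesssim\inf_{v\in V_h(\omega)}\|q_0-v\|_{1,H},\qquad\|\nabla(q_h-q_X)\|\lesssim\inf_{v\in X(\omega)}\|q_h-v\|_{1,H},
\end{equation}
the latter provided that $X$ contains the interpolants of cubics. Testing \eqref{eq:cor} with $\cP v$ yields
\begin{equation}\label{eq:mult}
(A(G-\nabla q_h),\nabla v)=(g,v)\quad\text{for all }v\in V_h(\omega),\qquad\|g\|\lesssim H^{-1}\|G\|,
\end{equation}
where $g:=\sum_z(A(G-\nabla q_h),\nabla b_z)\theta_z$ is $Q^1$ on each coarse element. This also holds for $h=0$, using the bubbles of any positive fine scale.

\subsection{Proof of Lemma~\ref{lem:fine}}\label{app:fine}
Let $E:=G-\nabla q_0$. Reflect repeatedly across the faces of the box $\omega$, extending $A$ evenly, $q_0$ and $g|_\omega$ oddly, and $G$ like the gradient of an odd function. By \eqref{eq:mult}, the periodic extensions satisfy $-\operatorname{div}(AE)=g$ in $\R^d$. Global norms now refer to one period.

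Meyers' interior estimate \cite[Thm.~2]{Mey63}, combined with Poincar\'e's inequality, provides $\bar p=\bar p(d,\beta/\alpha)>2$ with the following property (which is elementary for $d=1$). If $\operatorname{div}(A\nabla q)=\operatorname{div}F$ in the concentric triple $3T$ of a cube $T$, then
\[
|T|^{-1/\bar p}\|\nabla q\|_{L^{\bar p}(T)}\lesssim|T|^{-1/2}\|\nabla q\|_{3T}+\|F\|_{L^\infty(3T)}.
\]
Apply this to $q_0$ on each coarse element $T$, with $F=AG+e_1\int g\,\mathrm dx_1$ and the primitive taken within $3T$. Since $G$ and $g$ are piecewise polynomials, $|T|^{1/2}\|F\|_{L^\infty(3T)}\lesssim\|G\|_{3T}+H\|g\|_{3T}$. For $y\in\R^d$ with $|y|\le\eps$, let $\Sigma_y$ be the set of points within distance $|y|$ of a face of $\T_\eps$. It occupies a fraction $\lesssim|y|/\eps$ of each $T$. H\"older's inequality and summation over $T$ give
\[
\|E\|_{\Sigma_y}\lesssim(|y|/\eps)^s\|G\|,\qquad s:=1/2-1/\bar p.
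\]
Write $v^y:=v(\cdot+y)$ and $w:=q_0^y-q_0$. Subtracting the equation from its translate and testing with $w$, we obtain
\[
(A^y\nabla w,\nabla w)=(A^y(G^y-G),\nabla w)+((A^y-A)E,\nabla w)-(g,w^{-y}-w).
\]
Here $\|G^y-G\|\lesssim(|y|/H)^{1/2}\|G\|$, the difference $A^y-A$ vanishes outside $\Sigma_y$, and $\|w^{-y}-w\|\le|y|\,\|\nabla w\|$. Hence
\begin{equation}\label{eq:transl}
\|\nabla(q_0^y-q_0)\|+\|E^y-E\|\lesssim(|y|/\eps)^s\|G\|,
\end{equation}
which is trivially true for $|y|>\eps$ as well.

Let $\widetilde q$ be the convolution of $q_0$ with a radial mollifier of radius $h$. It is odd across each face of $\omega$ and so vanishes on $\partial\omega$. We have $\|q_0-\widetilde q\|\le h\|\nabla q_0\|$. Since the gradient of the mollifier has mean zero, \eqref{eq:transl} gives
\[
\|\nabla(q_0-\widetilde q)\|+h\|\nabla^2\widetilde q\|\lesssim(h/\eps)^s\|G\|.
\]
Inserting the nodal interpolant of $\widetilde q$ into \eqref{eq:cea} proves the lemma. \qed

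\begin{remark}\label{rem:const}
If $A$ is constant, the term with $A^y-A$ is absent. Then \eqref{eq:transl} and Lemma~\ref{lem:fine} hold with $H$ in place of $\eps$.
\end{remark}

\subsection{Proof of Lemma~\ref{lem:red}}\label{app:red}
Within one layer of cells, $A$ does not depend on the normal variable. We separate variables there and use rational approximation in the normal direction, an idea related to the optimal grids of \cite{IngDK00}.

\emph{Step 1: The space.} Let $\widehat V^\circ:=\widehat V\cap H^1_0(0,1)$. Define $\cL$ on $\widehat V^\circ$ by $(\cL\phi,\chi)=(\phi',\chi')$, so that $\cL\ge1$. Let $Z$ be the image of the affine functions under the $L^2$ projection onto $\widehat V^\circ$. Let $X_0$ be spanned by the nodal interpolants of the polynomials of degree at most three and by
\[
(\cL+2^j)^{-i}Z,\qquad1\le i\le k,\quad1\le2^j\le48r^2.
\]
For later use, we make this space invariant under the folding projection of \cite{CoiM91}. With $c(x):=\cos(\pi x/2)$, define $\cF$ on $\widehat V$ by the nodal values
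\[
(\cF\phi)(x):=c(x)\big(c(x)\phi(x)+c(1-x)\phi(1-x)\big).
\]
The bracket is symmetric about $1/2$ and $c(x)^2+c(1-x)^2=1$, so $\cF^2=\cF$. Moreover,
\begin{equation}\label{eq:fold}
(\cF\phi)(0)=\phi(0),\quad(\cF\phi)(1)=0,\quad\|\cF\phi\|\lesssim\|\phi\|,\quad\|(\cF\phi)'\|\lesssim\|\phi\|+\|\phi'\|.
\end{equation}
Set $X:=X_0+\cF X_0$. Then $\cF X\subset X$ and $p=\dim X\lesssim k\log r$. The space $X(\omega)$ is the tensor product of its univariate counterparts, and it contains $V_\eps(\omega)$ and the bubbles.

For $\phi\in\widehat V$, let $\phi^\circ\in\widehat V^\circ$ be $\phi$ minus the affine function with the same end values. Let $\pi\phi\in X$ arise from $\phi$ by replacing $\phi^\circ$ with its $L^2$ projection onto $X\cap\widehat V^\circ$. Then $\pi$ preserves end values, and $\|\pi\phi\|\lesssim\|\phi\|_{L^\infty}\lesssim r^{1/2}\|\phi\|$.

\emph{Step 2: One direction.} Rescale so that $\eps=1$, and consider a layer of cells, say $(0,1)\times\omega'$. There $A=A(x')$. Choose a basis $(w_\lambda)$ of $V_h(\omega')$ that is orthonormal for $(A\cdot,\cdot)$ and satisfies $(A\nabla w_\lambda,\nabla w)=\lambda(Aw_\lambda,w)$ for all $w\in V_h(\omega')$. As $A$ is constant on the fine cells, the elementwise inverse inequality gives $0\le\lambda\le12(d-1)r^2\le24r^2$. For $d=1$ there is a single mode, with $\lambda=0$.

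Expand $q_h=\sum_\lambda\phi_\lambda(x_1)w_\lambda(x')$ and test \eqref{eq:mult} with $\chi(x_1)w_\lambda(x')$, $\chi\in\widehat V^\circ$. The first component of $G$ does not depend on $x_1$ in the layer, so it does not contribute. The other components and $g$ are affine in $x_1$. Hence $(\phi_\lambda',\chi')+\lambda(\phi_\lambda,\chi)$ is the product of $\chi$ with a fixed affine function, and therefore $(\cL+\lambda)\phi_\lambda^\circ\in Z$.

Let $\mu$ be the least power of two with $\mu\ge\max\{\lambda,1\}$, and put $N:=(\mu-\lambda)(\cL+\mu)^{-1}$. Then $\|N\|\le1/2$ and $(1-N)\phi_\lambda^\circ\in(\cL+\mu)^{-1}Z$. Consequently,
\[
(1-N^k)\phi_\lambda^\circ=\sum_{i=0}^{k-1}N^i(1-N)\phi_\lambda^\circ\in X\cap\widehat V^\circ,
\]
and $\|\phi_\lambda-\pi\phi_\lambda\|\le2^{-k}\|\phi_\lambda^\circ\|\le2^{-k}\|\phi_\lambda'\|$. Let $\pi_i$ apply $\pi$ in the variable $x_i$ on every layer. Summing squares over modes and layers, and arguing alike in each direction, we get $\|q_h-\pi_iq_h\|\lesssim2^{-k}\|\nabla q_h\|$.

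\emph{Step 3: All directions.} The function $v:=\pi_1\cdots\pi_dq_h$ lies in $X(\omega)$. Telescoping gives $\|q_h-v\|\lesssim r^{(d-1)/2}2^{-k}\|\nabla q_h\|$. The inverse inequality costs another factor $r$, and \eqref{eq:cea} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:contr}}\label{app:contr}
We supplement the BPX frame \cite{BraPX90,Osw94} with local bases of the reduced space. Let $J:=\lceil\log_2(H/\eps)\rceil$. For $0\le t\le J$, subdivide each coarse interval at the points $\eps\lfloor i\,2^{t-J}H/\eps\rfloor$, $0\le i\le2^{J-t}$. This gives nested tensor meshes $\T^0=\T_\eps,\dots,\T^J=\T_H$ with edge lengths between $h_t/2$ and $h_t:=2^t\eps$. The family $(\psi_\nu)$ consists of the following functions.
\begin{itemize}
\item On each level $t$, the hat functions of the nodes of $\T^t$ in $\omega$, multiplied by $h_t^{1-d/2}$.
\item For each node $z\in\omega$ of $\T_\eps$, a basis of the functions in $X(\omega)$ supported on the $2^d$ cells at $z$, orthonormal for $(\nabla\cdot,\nabla\cdot)$. We take the normalized tensor products of a univariate basis that is orthogonal in both $L^2$ and $H^1_0$. These \emph{local functions} are counted to level $0$.
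\end{itemize}
We claim that
\begin{equation}\label{eq:frame}
\Big\|\sum_\nu c_\nu\psi_\nu\Big\|_{1,H}\lesssim|\mathbf c|,
\end{equation}
and that each $v\in X(\omega)$ has a representation $v=\sum_\nu c_\nu\psi_\nu$ with $|\mathbf c|\lesssim\|v\|_{1,H}$.

For the local functions, \eqref{eq:frame} follows from finite overlap and Friedrichs' inequality. The contribution $v_t$ of the hat functions of level $t$, with coefficients $\mathbf c_t$, satisfies $\|\nabla v_t\|\lesssim h_t^{-1}\|v_t\|\approx|\mathbf c_t|$. For $t<t'$, the function $v_{t'}$ is harmonic on each cell of $\T^{t'}$. Integration by parts and the discrete trace inequality give
\[
|(\nabla v_t,\nabla v_{t'})|\lesssim(h_th_{t'})^{-1/2}\|v_t\|\,\|\nabla v_{t'}\|\lesssim2^{-(t'-t)/2}|\mathbf c_t|\,|\mathbf c_{t'}|.
\]
Together with $\sum_th_t\lesssim H$, this proves \eqref{eq:frame}.

For the representation, let $\cR_t$ be the Ritz projection of the Dirichlet Laplacian on $\omega$ onto the $Q^1$ space of $\T^t$. On a box, $\|\nabla^2w\|\le\|\Delta w\|$ for $w\in H^2\cap H^1_0$. The duality argument thus gives $\|v-\cR_tv\|\lesssim h_t\|\nabla v\|$ with a constant independent of $\omega$. Put $v_t:=(\cR_t-\cR_{t+1})v$ for $t<J$ and $v_J:=\cR_Jv$. These functions have orthogonal gradients, and $\cR_{t+1}v_t=0$ for $t<J$. Hence $\sum_th_t^{-2}\|v_t\|^2\lesssim\|v\|_{1,H}^2$.

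The remainder $w:=v-\cR_0v\in X(\omega)$ satisfies $\|\nabla w\|+\eps^{-1}\|w\|\lesssim\|\nabla v\|$. In one dimension, associate with each node the operator that acts as $\cF$ on the cell to its right, as $1-\cF$ on the cell to its left, and as zero elsewhere. These operators sum to the identity. By \eqref{eq:fold} and $\cF X\subset X$, they preserve continuity, zero boundary values, and the reduced space. Their tensor products split $w$ into functions $w_z\in X(\omega)$ supported on the cells at $z$, with $\sum_z\|\nabla w_z\|^2\lesssim\|\nabla w\|^2+\eps^{-2}\|w\|^2$. If $z\in\partial\omega$, we assign $w_z$ to the nearest node in $\omega$, whose cells cover the support of $w_z$. This proves the claim.

Now set
\[
\cB\mathbf c:=\nabla\cP\sum_\nu c_\nu\psi_\nu\in\nabla\W_X,\qquad\Gamma:=\cB\cB^*.
\]
By \eqref{eq:frame}, $\|\Gamma\|\lesssim1$. By the claim and \eqref{eq:IH}, each $e\in\nabla\W_X$ equals $\cB\mathbf c$ for some $\mathbf c$ with $|\mathbf c|\lesssim\|e\|$. Thus $(Ae,e)=\mathbf c\cdot\cB^*Ae\lesssim\|e\|\,|\cB^*Ae|$, and so
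\[
(A\Gamma Ae,e)=|\cB^*Ae|^2\approx(Ae,e).
\]
On $\nabla\W_X$, the operator $\Gamma A$ is self-adjoint for $(A\cdot,\cdot)$, and we have shown that its spectrum lies in an interval $[c,C]$. Take $\tau=1/C$ and $\gamma=1-c/C$. \qed

\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}
It suffices to prove \eqref{eq:goal} up to a constant factor.

\emph{Step 1: Reduction to a polynomial.} Let $r_*:=\lceil\eta^{-1/s}\rceil$. If $h<\eps/r_*$, replace $h$ by $\eps/r_*$. By Lemma~\ref{lem:fine}, this changes $\nabla q_h$ by $\mathcal O(\eta\|G\|)$. We may thus assume $h>0$ and $\log r\lesssim\Lambda$. Choose $k=\lceil C\Lambda\rceil$ with $C$ large, so that $r^22^{-k}+\gamma^k\le\eta$. The space $X$ then has dimension $p\lesssim\Lambda^2$.

The field $E_X:=G-\nabla q_X$ satisfies $AE_X\perp\nabla\W_X$, hence $\Gamma AE_X=0$. Since $G-E_X\in\nabla\W_X$, Lemmas~\ref{lem:red} and~\ref{lem:contr} give
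\begin{equation}\label{eq:poly}
\|(G-\nabla q_h)-E_X\|+\|E_X-(1-\tau\Gamma A)^kG\|\lesssim\eta\|G\|.
\end{equation}
(This iteration on fields has the form used in \cite{MouS98}.) In \eqref{eq:S} we have $\|G\|\lesssim H^{d/2-1}|\mathbf v|$ and $\|\nabla w\|\lesssim H^{d/2-1}|\mathbf w|$. An error $\mathcal O(\eta\|G\|)$ in the flux $A(G-\nabla q_h)$, for each of the $2^d$ nodal basis functions $v$, therefore causes an error $\mathcal O(\eta H^{d-2})$ in the spectral norm.

Let $X'$ be the space of derivatives of functions in $X$. Let $Y$ consist of the vector fields whose components lie in $(X+X')^{\otimes d}$ on each cell of $\T_\eps$ in $\omega$. It contains $\nabla X(\omega)$ and all cellwise $Q^1$ fields. We use coordinates in a cellwise orthonormal tensor basis of $Y$. There are $\mathcal O(p^d)$ of them per cell, and $A$ multiplies each by the value of $A$ on its cell.

Steps 2--4 construct $\Psh$, and Steps 5--7 construct $\Plin$.

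\emph{Step 2: Multiplication in bounded depth.} We combine bit extraction \cite{BarMM98} with the median device of \cite{LuSYZ21}. For $b\in\{0,1\}$ and $|y|\le B$,
\begin{equation}\label{eq:gate}
by=\rho(y-B(1-b))-\rho(-y-B(1-b)).
\end{equation}
Let $a\in[0,\beta]$, $\delta:=2^{-k}/3$, and $\chi(x):=\rho(x/\delta+1)-\rho(x/\delta)$. For each of the three values $x_0=a/\beta+j\delta$, $j=0,1,2$, compute
\[
b_i:=\chi(x_i-2^{-i}),\qquad x_{i+1}:=x_i-2^{-i}b_i,\qquad0\le i\le k.
\]
Unless $x_0\in2^{-k}\mathbb Z+(-\delta,0)$, the $b_i$ are the leading binary digits of $x_0$, and then $|\sum_i2^{-i}b_i-a/\beta|\le2^{-k}$. The exception occurs for at most one $j$. Computing and retaining all $b_i$ takes depth $\mathcal O(k)$ and size $\mathcal O(k^2)$, and is done once per cell.

Given $y$ with $|y|\le B$, evaluate $\beta\sum_i2^{-i}b_iy$ by \eqref{eq:gate} for each $j$, and take the median of the three results. Two of them are within $\beta2^{-k}|y|$ of $ay$, and hence so is the median. Such a product has bounded depth and size $\mathcal O(k)$, independently of $B$.

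\emph{Step 3: Application of $\Gamma$ in bounded depth.} Consider first an inner patch. We factor $\cB$ into a bounded number of matrices with a total of
\begin{equation}\label{eq:nnz}
\mathcal O\big(m_\ell(p^{d+1}+\log^*(H/\eps))\big)
\end{equation}
non-zero entries. For the hat functions we use a standard device of bounded-depth circuits, cf.~\cite{ChaFL85}. Put $t_0:=0$ and $t_{i+1}:=2^{t_i}$. A first matrix prolongs all levels $t\in[t_i,t_{i+1})$ directly to level $t_i$ and adds them. A prolongation has at most $2^d$ entries per row, so this takes $\mathcal O(t_{i+1}2^{-t_i}m_\ell)=\mathcal O(m_\ell)$ entries for each $i$. A second matrix prolongs these sums directly to level $0$ and adds them, again with $\mathcal O(m_\ell)$ entries for each $i$. There are $\mathcal O(\log^*(H/\eps))$ indices with $t_i\le J$.

Next, we convert the nodal values and the coefficients of the local functions to cellwise coordinates in $X^{\otimes d}$. By the tensor structure, this amounts to a diagonal scaling, $d$ transformations that each act in one direction, and a summation. It takes $\mathcal O(p^{d+1})$ entries per cell. Evaluating the numbers $(\theta_z,v)$ and subtracting the bubbles takes $\mathcal O(p^d)$ entries per cell, since each cell meets boundedly many $\theta_z$ and $b_z$. Each component of the gradient is again a product of $d$ one-directional transformations. This proves \eqref{eq:nnz}, and transposition gives the same bound for $\cB^*$.

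For a general patch, extend all fields by zero to $\widehat\omega$. The same factorization applies once we set to zero the $c_\nu$ and the $(\theta_z,v)$ that belong to nodes outside $D$. This inserts two diagonal matrices with entries in $\{0,1\}$. A node lies in $D$ if and only if $(\mathbf d_K)_i\ge n_i$ for all $i$, with integers $n_i\le\ell+1$ determined by its position relative to $K$. Its indicator is thus $\rho(1-\sum_i\rho(n_i-(\mathbf d_K)_i))$. There are $\mathcal O(m_\ell)$ nodes on all levels together, and the diagonal matrices are applied exactly by \eqref{eq:gate}. Hence one network of bounded depth and size \eqref{eq:nnz} applies $\Gamma$ to any prescribed bounded set of fields, for all patches.

\emph{Step 4: The network $\Psh$.} For each nodal basis function $v$, start from $E_0=G$ and compute
\[
E_{j+1}=E_j-\tau\Gamma(AE_j+\xi_j),\qquad0\le j<k.
\]
Here $\xi_j$ is the error from Step~2, so $\|\xi_j\|\le\beta2^{-k}\|E_j\|$. All differences $E_j-E_X$ lie in $\nabla\W_X$. Hence $e_j:=\|A^{1/2}(E_j-E_X)\|$ obeys
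\[
e_{j+1}\le\gamma e_j+C2^{-k}(e_j+\|G\|).
\]
If the constant in the definition of $k$ is large, then $e_j\lesssim\|G\|$ for all $j$, and $e_k\lesssim\eta\|G\|$. The first bound also shows, inductively, that one sufficiently large $B$ serves in all uses of \eqref{eq:gate}. One more multiplication gives the flux within $\mathcal O(\eta\|G\|)$. A linear layer with $\mathcal O(m_\ell p^d)$ entries then tests it against the gradients of the coarse hat functions.

The depth is $\mathcal O(k)$. Including the cost of passing on digits, indicators, and iterates, the size is $\mathcal O(k\,m_\ell(kp^d+p^{d+1}+\log^*(H/\eps)))$. This proves (ii).

\emph{Step 5: Splitting $\Gamma$ into levels.} Eliminating scales one at a time is the principle of multiresolution homogenization \cite{BreB95} and of gamblets \cite{Owh17}. We carry it out on truncated power series, which keeps all intermediate matrices exactly banded.

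Fix $\mathbf d_K$ for now. Let $\Gamma_t$ be the sum of $\nabla\psi_\nu\otimes\nabla\psi_\nu$ over the functions of level $t\le J$, and let $\Gamma_{J+1}:=\Gamma-\sum_{t\le J}\Gamma_t$. By \eqref{eq:frame}, all sums $\Gamma_t+\dots+\Gamma_{t'}$ have norm at most a constant $C_\Gamma$. The definition of $\cP$ gives
\[
\Gamma_{J+1}=-\sum_z(\zeta_z\otimes\nabla b_z+\nabla b_z\otimes\zeta_z)+\sum_{y,z}c_{yz}\nabla b_y\otimes\nabla b_z,
\]
with $\zeta_z:=\sum_\nu(\theta_z,\psi_\nu)\nabla\psi_\nu\in Y$ and $c_{yz}:=\sum_\nu(\theta_y,\psi_\nu)(\theta_z,\psi_\nu)$. The field $\zeta_z$ is supported within distance $CH$ of $z$, and $c_{yz}=0$ for $|y-z|>CH$.

Set $\T^{J+1}:=\T^{J+2}:=\T_H$ and $Y_0:=Y$. For $1\le t\le J+2$, let $Y_t$ consist of the fields that are, on each cell of $\T^t$, a linear combination of $Q^1$ fields, the $\zeta_z$, and the $\nabla b_z$. These spaces do not depend on $A$ and decrease with $t$. For $t\ge1$ they have bounded dimension per cell. We equip them with cellwise orthonormal bases and denote the orthogonal projections onto them by $U_t$. Then $\Gamma_t=U_t\Gamma_tU_t$, and $\Gamma_t$ couples only cells of $\T^t$ that are at most $C_1$ cells apart, for a constant $C_1$.

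\emph{Step 6: Exact elimination.} Consider polynomials $S=\sum_{i=0}^kS^{(i)}x^i$ in a formal variable $x$, whose coefficients are operators on $Y$, and multiply them modulo $x^{k+1}$. For an operator $\Gamma'$ on $Y$, put
\[
\cE_{\Gamma'}(S):=S(1+x\Gamma'S)^{-1}=\sum_{j=0}^k(-x)^jS(\Gamma'S)^j.
\]
Since $1+x\Gamma''\cE_{\Gamma'}(S)=(1+x(\Gamma'+\Gamma'')S)(1+x\Gamma'S)^{-1}$, we have $\cE_{\Gamma''}\circ\cE_{\Gamma'}=\cE_{\Gamma'+\Gamma''}$. If $\Gamma'=U\Gamma'U$ for a projection $U$, the series shows that $\cE_{\Gamma'}(USU)=U\cE_{\Gamma'}(S)U$. The maps $\cM_t(S):=U_{t+1}\cE_{\Gamma_t}(S)U_{t+1}$ therefore satisfy
\begin{equation}\label{eq:comp}
\cM_{t'}\circ\dots\circ\cM_t(S)=U_{t'+1}\,\cE_{\Gamma_t+\dots+\Gamma_{t'}}(S)\,U_{t'+1}.
\end{equation}
Let $S_0:=A$ and $S_{t+1}:=\cM_t(S_t)$. As $U_{J+2}=U_J$, we get $S_{J+2}^{(i)}=(-1)^iU_JA(\Gamma A)^iU_J$, and so
\begin{equation}\label{eq:read}
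\sum_{i=0}^k\binom ki\tau^iS_{J+2}^{(i)}=U_JA(1-\tau\Gamma A)^kU_J.
\end{equation}
The fields $G$ and $\nabla w|_\omega$ in \eqref{eq:S} lie in $Y_J$. By \eqref{eq:poly}, a fixed linear map applied to $S_{J+2}$ yields $\Spg$ within $\mathcal O(\eta H^{d-2})$.

Call $S$ \emph{$t$-banded} if $S=U_tSU_t$ and each $S^{(i)}$ couples only cells of $\T^t$ at most $C_1i$ cells apart. The operator $A$ is $0$-banded. In $\cE_{\Gamma_t}(S)$, each factor $\Gamma_t$ comes with a factor $x$, and passing to a coarser mesh does not increase distances counted in cells. Thus $\cM_t$ maps $t$-banded polynomials to $(t+1)$-banded ones.

To control perturbations, we use the submultiplicative norm $\|S\|_*:=\sum_i(8\beta C_\Gamma)^{-i}\|S^{(i)}\|$. By \eqref{eq:comp}, $\|S_t\|_*\le8\beta/7$. The identity
\[
\cE_{\Gamma'}(S)-\cE_{\Gamma'}(S')=(1+xS\Gamma')^{-1}(S-S')(1+x\Gamma'S')^{-1}
\]
shows that every composition \eqref{eq:comp}, regardless of its length, has Lipschitz constant at most $(4/3)^2<2$ on the ball $\|S\|_*\le2\beta$.

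\emph{Step 7: The network $\Plin$.} We write $\poly(\Lambda)$ for $\mathcal O(\Lambda^{C(d)})$. A $t$-banded polynomial is described by $\poly(\Lambda)$ entries per cell. The coefficients of $T=\cE_{\Gamma_t}(S)$ obey
\[
T^{(i)}=S^{(i)}-\sum_{j<i}S^{(i-1-j)}\Gamma_tT^{(j)}.
\]
Thus $\cM_t(S)$ is computed in $\mathcal O(k)$ rounds, each with $\poly(\Lambda)$ additions and multiplications per cell. If $\|S\|_*\le2\beta$, all entries of $S$ and $T$ are bounded by $C^k$, and one round amplifies entrywise errors by at most $C^k\poly(\Lambda)$. Entrywise errors control the error in $\|\cdot\|_*$ up to a factor of the same form.

Put $\delta:=\eta\,C^{-k}\le\beta/6$ with $C$ large, and perform all multiplications of stage $t$ by networks with accuracy $2^{-t}\exp(-\poly(\Lambda))$. For $t$-banded input $\widetilde S_t$ with $\|\widetilde S_t\|_*\le2\beta$, this produces a $(t+1)$-banded $\widetilde S_{t+1}$ with
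\[
\|\widetilde S_{t+1}-\cM_t(\widetilde S_t)\|_*\le2^{-t}\delta.
\]
The mesh $\T^t$ has $\mathcal O(2^{-dt}m_\ell)$ cells in $\omega$. Stage $t$ therefore has depth $(1+t)\poly(\Lambda)$ and size $(1+t)2^{-dt}m_\ell\poly(\Lambda)$, including the numbers passed on within the stage. Later stages need only its output.

Start with $\widetilde S_0=A$. Then
\[
\widetilde S_{t+1}-S_{t+1}=\sum_{j=0}^t\Big(\cM_t\circ\dots\circ\cM_{j+1}(\widetilde S_{j+1})-\cM_t\circ\dots\circ\cM_{j+1}(\cM_j(\widetilde S_j))\Big),
\]
where the composition is the identity for $j=t$. Suppose that $\|\widetilde S_j-S_j\|_*\le4\delta$ for all $j\le t$. Then $\widetilde S_t$ and all arguments with $j<t$ have norm at most $8\beta/7+5\delta\le2\beta$, and the sum has norm at most $2\sum_j2^{-j}\delta\le4\delta$. By induction, $\|\widetilde S_{J+2}-S_{J+2}\|_*\le4\delta$. The resulting error in \eqref{eq:read} is at most $4\delta(1+8\beta C_\Gamma\tau)^k\lesssim\eta$. The final linear map has $\poly(\Lambda)$ entries per coarse element. Summing over the stages gives size $m_\ell\poly(\Lambda)$ and depth $J^2\poly(\Lambda)$.

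Finally, pad the networks for the at most $(\ell+2)^{2d}$ values $\mathbf d$ of $\mathbf d_K$ to equal depth and run them in parallel. Their outputs are bounded on $[0,\beta]^{m_\ell}$. We select the correct one by \eqref{eq:gate} with $b=\rho(1-\sum_i|(\mathbf d_K)_i-\mathbf d_i|)$. This proves (i). \qed

\section{Proofs in Section~\ref{sec:global}}

\subsection{Proof of Theorem~\ref{thm:global}}\label{app:global}
Let $a^{\mathrm{pg}}(v,w):=a((1-\Q^\ell)v,w)$, and let $a^{\mathrm{nn}}$ be the form on $V_H$ assembled from either network of Theorem~\ref{thm:local}. Since $\IH(1-\Q)v=v$, estimates \eqref{eq:IH} and \eqref{eq:known} give
\[
a^{\mathrm{pg}}(v,v)=a((1-\Q)v,(1-\Q)v)+a((\Q-\Q^\ell)v,v)\ge(c-Ce^{-c\ell})\|\nabla v\|^2\gtrsim\|\nabla v\|^2.
\]
In particular, $\|\nabla\uPG\|\lesssim\|f\|$. Each node belongs to at most $2^d$ elements and $\mathcal O(\ell^d)$ patches. For the global nodal vectors $\mathbf v,\mathbf w$, the bound \eqref{eq:goal} and the Cauchy--Schwarz and Friedrichs inequalities yield
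\[
|a^{\mathrm{pg}}(v,w)-a^{\mathrm{nn}}(v,w)|\lesssim\eta H^{d-2}\ell^{d/2}|\mathbf v|\,|\mathbf w|\lesssim\eta H^{-2}\ell^{d/2}\|\nabla v\|\,\|\nabla w\|.
\]
Choose $\eta:=c_0H^{\kappa+2}\ell^{-d/2}$ with $c_0$ small. Then $a^{\mathrm{nn}}$ is coercive, so $\uNN$ is well defined. For $e:=\uPG-\uNN$,
\[
\|\nabla e\|^2\lesssim a^{\mathrm{nn}}(e,e)=a^{\mathrm{nn}}(\uPG,e)-a^{\mathrm{pg}}(\uPG,e)\lesssim c_0H^\kappa\|f\|\,\|\nabla e\|.
\]
This proves the error bound. The complexity bounds follow from $\Lambda\approx\ell\approx|\log H|$, and the last assertion from \eqref{eq:known} with $h=0$. \qed

\section{Proofs in Section~\ref{sec:lower}}\label{app:lower}

\subsection{A volume estimate}

\begin{lemma}\label{lem:vol}
Let $F\colon[0,1]^n\to\R$. Suppose that for each $\mathbf x\in[0,1]^n$ there are an affine function $l_{\mathbf x}$, a quadratic form $Q_{\mathbf x}$, and a subspace $V_{\mathbf x}\subset\R^n$ of dimension at least $n/2$ such that
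\begin{align*}
|F(\mathbf x+\mathbf b)-l_{\mathbf x}(\mathbf b)-Q_{\mathbf x}(\mathbf b)|&\le C\|\mathbf b\|_\infty^3&&\text{if }\mathbf x+\mathbf b\in[0,1]^n,\\
|Q_{\mathbf x}(\mathbf b)|&\ge c|\mathbf b|^2/n&&\text{if }\mathbf b\in V_{\mathbf x}.
\end{align*}
Let $\Psi$ be a network of size $M$ and depth $L$ with at most $n/4$ outputs. Suppose that $|F-\mathcal D\circ\Psi|\le\zeta$ on $[0,1]^n$ for some map $\mathcal D$. If $\zeta$ is sufficiently small, then $M\gtrsim n\log(1/\zeta)$ and $L\log(2+M/n)\gtrsim\log(1/\zeta)$. The threshold and the constants depend only on $c$ and $C$.
\end{lemma}

\begin{proof}
Partition $[0,1]^n$ into regions according to which hidden neurons have positive input. Each region $P$ is convex, and $\Psi$ agrees on it with an affine map. The kernel $Z$ of its linear part has dimension at least $3n/4$.

Fix $\mathbf x\in P$. On the convex fiber $S:=P\cap(\mathbf x+Z)$, the function $\mathcal D\circ\Psi$ is constant. For $\mathbf b\in S-\mathbf x$ and $t:=\zeta^{1/3}/2$, this gives
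\[
4\zeta\ge|F(\mathbf x)-2F(\mathbf x+t\mathbf b)+F(\mathbf x+2t\mathbf b)|\ge2t^2|Q_{\mathbf x}(\mathbf b)|-10Ct^3.
\]
Hence $|Q_{\mathbf x}|\lesssim\zeta^{1/3}$ on $S-\mathbf x$. By convexity and the identity
\[
Q_{\mathbf x}(\mathbf b-\mathbf b')=2Q_{\mathbf x}(\mathbf b)+2Q_{\mathbf x}(\mathbf b')-4Q_{\mathbf x}((\mathbf b+\mathbf b')/2),
\]
the same holds on $S-S$. The space $U:=V_{\mathbf x}\cap Z$ has dimension at least $n/4$, and every slice of $S$ parallel to $U$ has diameter at most $C'\zeta^{1/6}\sqrt n$.

In any dimension, a ball of radius $\sqrt n$ has volume at most $e^{\pi n}$, because $\int e^{-\pi|y|^2}\mathrm dy=1$. Every orthogonal projection of the cube lies in such a ball. Apply Fubini's theorem first within each fiber, over the orthogonal complement of $U$ in $Z$, and then over $Z^\perp$. For small $\zeta$ we obtain
\[
\operatorname{vol}(P)\le e^{3\pi n}(C'\zeta^{1/6})^{n/4}\le\zeta^{n/48}.
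\]
So there are at least $\zeta^{-n/48}$ regions of positive volume.

At most $M$ neurons have a non-zero incoming weight, so there are at most $2^M$ regions. Also, as in \cite{Rag17}, each layer cuts a region of the preceding layers by at most $M$ hyperplanes, and thus into at most $\binom{M+n}{n}\le(e(1+M/n))^n$ parts of positive volume. The number of regions of positive volume is therefore at most $(e(1+M/n))^{nL}$. Taking logarithms proves both bounds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
In case (i), rescale so that $H=1$, and let $W:=\W_h$, $v:=x_1$, $G=1_Ke_1$, and $E_A:=G-\nabla q_h$. In case (ii), let $W:=V_h$ and $E_A:=\nabla u_h$. For an $L^2$ field $e$, define $\cG_Ae\in\nabla W$ by $(A\cG_Ae,\nabla w)=(e,\nabla w)$ for all $w\in W$. Then $\|\cG_A\|\le1/\alpha$. If $A$ and $A+b$ are admissible, subtracting their equations gives
\begin{equation}\label{eq:res}
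E_{A+b}=E_A-\cG_A(bE_{A+b}).
\end{equation}
Let $\vartheta\in(0,1)$ be a small constant, fixed in Step~3 in terms of $d,\alpha,\beta$. The constant $C_0$ is chosen last.

\emph{Step 1: A cube with an almost constant field.} Let $E_\alpha$ be the field for $A\equiv\alpha$. For large $C_0$ there are a cube $B$, contained in $K$ or in $D$ respectively, and $\xi\in\R^d$ such that
\begin{equation}\label{eq:cube}
\|E_\alpha-\xi\|_B\le\vartheta\|\xi\|_B,\qquad|B|\approx1,\qquad|\xi|\approx1,
\end{equation}
with constants that depend on $\vartheta$. In case (ii), this holds because the exact solution for $A\equiv\alpha$ is smooth and non-constant in $D$, and $\|\nabla(u-u_h)\|\lesssim h\lesssim1/C_0$.

In case (i), we have $\|E_\alpha\|^2=(E_\alpha,G)\le\|E_\alpha\|_K$. Further, $\|E_\alpha\|$ is at least the distance in $L^2(3K)^d$ from $G$ to
\[
\{\nabla w:\ w\in H^1(3K),\ (\theta_z,w)=0\text{ for all vertices }z\text{ of }K\}.
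\]
This space is closed by Poincar\'e's inequality. It does not contain $G$. Otherwise $w$ would be continuous and piecewise affine with $w(z)=(\theta_z,w)=0$ at all vertices of $K$, although $\nabla w=e_1$ on $K$. Hence $\|E_\alpha\|_K^2\ge c_1$ with $c_1=c_1(d)>0$.

Divide $K$ into $j^d$ equal cubes $B$, and let $\xi_B$ be the mean of $E_\alpha$ on $B$. For any field $E$, the sum over $B$ of the squared $L^2$ deviations from the means is at most $2^d\sup_{\|y\|_\infty\le1/j}\|E^y-E\|^2$. Remark~\ref{rem:const} thus gives $\sum_B\|E_\alpha-\xi_B\|_B^2\lesssim j^{-2s}+h^{2s}$. For $j$ and $C_0$ large in terms of $\vartheta$, it follows that
\[
\sum_B\big(\|\xi_B\|_B^2-\vartheta^{-2}\|E_\alpha-\xi_B\|_B^2\big)=\|E_\alpha\|_K^2-(1+\vartheta^{-2})\sum_B\|E_\alpha-\xi_B\|_B^2\ge c_1/2.
\]
One term on the left is at least $c_1|B|/2$. Since also $\|\xi_B\|_B\le\|E_\alpha\|\le1$, this cube satisfies \eqref{eq:cube}.

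\emph{Step 2: A functional and its expansion.} Set
\[
\begin{array}{lll}
F(A):=(AE_A,\xi),&E_A':=\xi-\cG_A(A\xi)&\text{in case (i)},\\[2pt]
F(A):=-(1,u_h),&E_A':=E_A&\text{in case (ii)}.
\end{array}
\]
The field $E_A'$ also satisfies \eqref{eq:res}, and $E_\alpha'=\xi$ in case (i). In both cases,
\[
F(A+b)-F(A)=(bE_{A+b},E_A').
\]
In case (i), this follows from $F(A+b)=((A+b)E_{A+b},E_A')$ and $F(A)=(AE_{A+b},E_A')$, which hold because $(A+b)E_{A+b}$, $AE_A$, and $AE_A'$ are orthogonal to $\nabla W$. In case (ii), it follows by testing each of the two equations with the solution of the other. Inserting \eqref{eq:res} twice gives, for $b$ supported in $B$,
\begin{equation}\label{eq:taylor}
F(A+b)=F(A)+(bE_A,E_A')-(\cG_A(bE_A),bE_A')+\mathcal O\big(\|b\|_{L^\infty}^3\|E_{A+b}\|_B\|E_A'\|_B\big).
\end{equation}

\emph{Step 3: Definiteness.} Take every second cell of $\T_\eps$ in each direction. Let $T_1,\dots,T_n$ be those among them that lie in $B$ together with their neighbors. For large $C_0$ we have $4^{-d}|B|\le n\eps^d\le|B|$. With $\delta:=\vartheta\min\{\alpha,\beta-\alpha\}$, consider
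\[
A=\alpha+\delta\sum_i\mathbf x_i1_{T_i}\in\Aeps\quad(\mathbf x\in[0,1]^n),\qquad b=\delta\sum_i\mathbf b_i1_{T_i}\quad(\mathbf b\in\R^n).
\]
Applying \eqref{eq:res} with the perturbation $\alpha-A$ gives $\|E_A-E_\alpha\|\le\vartheta\|E_\alpha\|_B$, and likewise for $E_A'$. With \eqref{eq:cube}, we get
\[
\|E_A-\xi\|_B\le3\vartheta\|\xi\|_B,\qquad\|E_A'-\xi\|_B\le3\vartheta\|\xi\|_B.
\]
In particular, the remainder in \eqref{eq:taylor} is $\mathcal O(\|\mathbf b\|_\infty^3)$ on this family. Call $T_i$ \emph{good} if both $\|E_A-\xi\|_{T_i}$ and $\|E_A'-\xi\|_{T_i}$ are at most $\vartheta^{1/2}\|\xi\|_{T_i}$. By Chebyshev's inequality, at most $18\vartheta|B|\eps^{-d}\le18\cdot4^d\vartheta n$ cells are not good. This is at most $n/4$ for small $\vartheta$.

The closures of the $T_i$ are disjoint. Let $w_b\in V_\eps$ equal $\delta\mathbf b_i\,\xi\cdot(x-z_i)$ on each $T_i$, where $z_i$ is the center of $T_i$, and let it vanish at all remaining nodes. Then $w_b$ is supported in $\overline B$, $(b\xi,\nabla w_b)=\|b\xi\|^2$, and $\|\nabla w_b\|\le C(d)\|b\xi\|$. Let $V_{\mathbf x}$ consist of those $\mathbf b$ that are supported on good cells and satisfy $w_b\in W$. The latter requirement is void in case (ii). In case (i), it consists of the $2^d$ conditions $(\theta_z,w_b)=0$ at the vertices of $K$. Thus $\dim V_{\mathbf x}\ge3n/4-2^d\ge n/2$ for large $C_0$. For $0\ne\mathbf b\in V_{\mathbf x}$,
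\[
(\cG_A(b\xi),b\xi)=\sup_{0\neq w\in W}\frac{(b\xi,\nabla w)^2}{(A\nabla w,\nabla w)}\ge c_2\|b\xi\|^2,
\]
with $c_2$ depending only on $d$ and $\beta$. As $b$ is supported on good cells,
\[
(\cG_A(bE_A),bE_A')\ge(c_2-3\vartheta^{1/2}/\alpha)\|b\xi\|^2\ge\tfrac12c_2\delta^2|\xi|^2\eps^d|\mathbf b|^2\gtrsim|\mathbf b|^2/n,
\]
once $\vartheta$ is fixed small enough. So $F$, as a function of $\mathbf x$, satisfies the hypotheses of Lemma~\ref{lem:vol}.

\emph{Step 4: Conclusion.} Each input of $\Psi$ is either constant or of the form $\alpha+\delta\mathbf x_i$. Viewed as a network in $\mathbf x$, it therefore has the same depth and size at most $2M(\Psi)$.

In case (i), $n\approx(H/\eps)^d$. Place the origin in $K$. By \eqref{eq:S}, $F(A)=\mathbf w^T\Spg\mathbf v$ for $w=\xi\cdot x$, where $|\mathbf v|\lesssim1$ and $|\mathbf w|\lesssim\ell^{5/2}$. Merging this linear functional into the last layer does not increase the size and leaves a single output. Its error is at most $C\ell^{5/2}\eta\le\eta^{1/2}$ for large $C_0$. Lemma~\ref{lem:vol} with $\zeta=\eta^{1/2}$ gives the assertion.

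In case (ii), $n\approx\eps^{-d}$. Run one copy of $\Psi$ for each $K\in\T_H$ in parallel. The resulting network has depth $L(\Psi)$ and size $\mathcal O(H^{-d}M(\Psi))$. It has $\mathcal O(\ell^dH^{-d})$ outputs, which is at most $n/4$ for large $C_0$. These outputs determine $-(1,\widetilde u)$, which differs from $F(A)$ by at most $\zeta=|D|^{1/2}\eta$. Lemma~\ref{lem:vol} again gives the assertion. \qed

\end{document}
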